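# Specificity and Generalisation as a Bound on Correspondence Error for Linear Models of Transcendental Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistical shape model can be built only after a dense correspondence across the training shapes has been chosen. The true correspondence is rarely known, so competing choices are ranked by the specificity and generalisation of the resulting models. In this paper we prove that these two measures bound the true correspondence error. The shapes are closed curves, surfaces or manifolds of any dimension, lying close to a real-analytic linear model. We assume that one shape of the model is *transcendental*: at some point, its complexification contains no algebraic curve. Fix the number of fitted modes, and measure distances in the maximum norm. Then, modulo a finite symmetry group, the mean error of any correspondence is at most a constant times a power of the sum of specificity, generalisation, noise level and a sampling term. The proof rests on a rigidity theorem: every non-trivial analytic reparametrisation of such a model needs infinitely many modes. For closed curves the bound extends to every analytic model that is not a finite Fourier series, and this exception cannot be dropped.

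## 1 Introduction

The training data for a statistical shape model are curves or surfaces with no preferred parametrisation. Before a mean and modes of variation can be computed, we must decide which points on different examples correspond. Automatic methods do this by optimising a property of the resulting model [3, 8]. Since ground truth is seldom available, their output is also judged by properties of the model. The usual ones are *specificity*, which asks that samples from the model lie near training examples, and *generalisation*, which asks the converse [2].

Twining and Taylor [11] showed that, for large training sets, specificity gives an estimator of the cross-entropy between model and data. Their stated aim was to compare fitted models as the correspondence is varied. For that purpose a further step is needed. A wrong correspondence changes both the data and the model, and the two might still fit each other perfectly. We need to know that a good fit forces a correct correspondence.

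The experimental evidence is mixed. Schestowitz et al. [10] found that the measures detect deliberate misregistration, whereas Ericsson and Karlsson [4] reported weaknesses and advocated ground-truth benchmarks. The closest theory we know of concerns different problems. For scalar functions under time warping, Chakraborty and Panaretos [1] proved identifiability at rank one, and showed that it can fail at rank two. Yao, Peng and Tsakiris [13] proved that a generic low-rank matrix is determined, up to a common permutation, after the entries of each column have been shuffled. There the possible correspondences are finite in number. Here points may slide continuously, and each example carries an arbitrary homeomorphism.

This paper supplies the missing step for analytic linear models with a transcendental shape, in any dimension and codimension. It is shown that specificity and generalisation bound the ground-truth error at every sample size, uniformly over all correspondences, up to noise and sampling terms. No marked points are used.

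## 2 The Error Bound

### 2.1 Definitions and Results

Let $M$ be a compact connected real-analytic manifold without boundary, of dimension $m$, where $1\le m<d$. A *linear model* is a family of analytic maps $M\to\mathbb R^d$:
$$x_b(u)=x_0(u)+\phi(u)\,b,\qquad b\in\mathbb R^k. \tag{1}$$
We require that $x_0$ be an embedding, and that the $k\ge1$ modes (the columns of $\phi$) be linearly independent functions. The *shapes* are the sets $\Sigma_b=x_b(M)$, and points with equal $u$ are in true correspondence. On $M$ we use the distance $\rho(u,u')=|x_0(u)-x_0(u')|$ and the normalised area $du$ of the mean shape.

An embedded analytic shape is *transcendental* if it has a point through which no germ of a complex algebraic curve passes within its complexification. A model is transcendental if $\Sigma_b$ is transcendental for some embedding $x_b$. For $m=1$ this just says that one embedded curve of the model is not algebraic. Surfaces are considered in §3.1.

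Write $\mathcal A_k$ for the space of affine maps $\mathbb R^k\to\mathbb R^d$, with a fixed Euclidean norm. We identify $u$ with the map $X_u:b\mapsto x_b(u)$, so that $M\subset\mathcal A_k$. For a set $T$ of affine maps we write $T(c)=\{Y(c):Y\in T\}$ and $TL=\{Y\circ L:Y\in T\}$.

A *symmetry* is an affine bijection $\sigma$ of $\mathbb R^k$ with $M\sigma=M$. It acts on $M$ by $x_{\sigma b}(\sigma u)=x_b(u)$. Symmetries form a group $\Gamma$, and no data can distinguish $(b,u)$ from $(\sigma b,\sigma u)$.

A training set with a proposed correspondence consists of continuous maps $z_a:M\to\mathbb R^d$, $a=1,\dots,n$, with
$$\|z_a-x_{b_a}\circ\gamma_a\|\le\eta. \tag{2}$$
Here $\|\cdot\|$ is the maximum norm, $\eta$ is the noise level, and the $\gamma_a$ are arbitrary homeomorphisms of $M$. The ground-truth error is the mean displacement incurred when a point is carried from one example to another:
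$$\mathrm{Err}=\min_{\sigma_1,\dots,\sigma_n\in\Gamma}\ \frac1{n^2}\sum_{a,a'}\int_M\rho\big(\sigma_{a'}\gamma_{a'}(\sigma_a\gamma_a)^{-1}u,\ u\big)\,du. \tag{3}$$

Now fit a principal component model with $l$ modes. Let $c_a\in\mathbb R^l$ be the normalised scores, set to zero for absent modes, so that $\frac1n\sum_a c_ac_a^T\le I$. The fitted model, its specificity and its generalisation are
$$y_c=\frac1n\sum_a(1+c\cdot c_a)z_a,\qquad S=\mathbb E\min_a\|y_c-z_a\|,\qquad G=\frac1n\sum_a\|y_{c_a}-z_a\|, \tag{4}$$
where $c$ is standard gaussian. With the Euclidean norm in place of the maximum norm, these are the measures of [11] in the limit of infinitely many model samples. They are computed from the $z_a$ alone.

Finally, fix a bounded, everywhere positive pdf $g$ on $\mathbb R^k$ with finite second moment. Let $W$ be the quadratic Wasserstein distance between $g$ and the empirical distribution of the $b_a$.

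**Theorem 1.** *For a transcendental model, $\Gamma$ is finite. There are constants $C,\alpha>0$, depending only on the model, $g$ and $l$, such that*
$$\mathrm{Err}\le C\,(S+G+\eta+W)^\alpha \tag{5}$$
*for every $n$ and all $b_a,\gamma_a,z_a$ satisfying (2).*

Suppose in particular that $g$ is standard gaussian, $\eta=0$ and $l\ge k$. For the true correspondence $G=0$, and $y_c=x_b$ with $b$ drawn from the gaussian having the empirical mean and covariance. By Gelbrich's inequality [6], this gaussian is within Wasserstein distance $W$ of $g$. It is hence within $2W$ of the data, which gives $S\le CW$. So **every correspondence that scores at least as well as the true one on $S+G$ has $\mathrm{Err}\le CW^\alpha$**. For independent samples from $g$, $\mathbb EW$ decays as a power of $n$ [5], and therefore so does the expected error.

The geometric reason for (5) is as follows. Consider analytic maps $(b,v)\mapsto\gamma_b(v)\in M$, defined on a product of balls in $\mathbb R^k\times\mathbb R^m$, which are local diffeomorphisms in $v$. Call the model *rigid* if, whenever the maps $x_b\circ\gamma_b$ span a finite-dimensional space, $\gamma_b$ is independent of $b$.

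**Theorem 2.** *Every transcendental model is rigid.*

Theorem 2 is proved in the Appendix. We now derive the conclusions of Theorem 1 for any rigid model.

### 2.2 Derivation

*Definable* will mean definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, globally subanalytic. This covers $M$, the model, and analytic functions restricted to compact balls. We use definable choice, decomposition into finitely many connected analytic cells, and the following standard facts [12, 14].

* **(D1)** A definable set with empty interior has null closure. In a definable family of such subsets of $M$ or of a cube, the $r$-neighbourhoods have volume at most $Cr$.
* **(D2)** If $\Phi\ge0$ is continuous and definable on a compact set, and has a zero, then $\operatorname{dist}(\cdot,\Phi^{-1}(0))\le C\Phi^\alpha$ for some $C,\alpha>0$ (the Łojasiewicz inequality).
* **(D3)** A positive definable function of $r\in(0,1)$ is at least $r^N$ for some $N$ and all small $r$.

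Independence of the modes gives $|b|\le C(1+\|x_b\|)$, so bounded shapes have bounded parameters. By analyticity, the modes remain independent on every open subset of $M$.

**Lemma 1.** *For a rigid model, $\Gamma$ is finite. There is a closed, definable, $\Gamma$-invariant null set $\mathcal N\subset\mathbb R^k$ such that for $b\notin\mathcal N$:*

*(i) $\Sigma_b\subset\Sigma_{b'}$ implies $b'\in\Gamma b$;*

*(ii) for almost every $u$, $x_b$ is an immersion at $u$, and $x_b^{-1}(x_b(u))=\{u\}$.*

*Proof.* The group $\Gamma$ is closed and has bounded orbits, so it is a compact Lie group. It acts faithfully on $M$. If it had a non-trivial one-parameter subgroup $\sigma_t$, then $\gamma_b(v)=\sigma_{t(b)}v$, with $t(b)$ a non-zero linear function, would contradict rigidity. Hence it is finite.

The map $x_b$ is an immersion at $u$ outside a proper analytic subset of $\mathbb R^k\times M$. The set of $b$ for which (i) or (ii) fails is definable and $\Gamma$-invariant. Suppose it has interior. Definable choice then gives analytic functions $b'(b)$ and $u'(b,u)$ on an open set, with $x_{b'}(u')=x_b(u)$. Either $b'\notin\Gamma b$ throughout, or $b'=b$ and $u'\ne u$ throughout.

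We may assume that $x_b$ is an immersion there. Then $u\mapsto u'$ has a local inverse $\gamma_b$, and $x_b\circ\gamma_b=x_{b'(b)}$. By rigidity, $\gamma_b=\gamma$ is independent of $b$.

If $b'=b$, we obtain $X_{\gamma(v)}=X_v$, contrary to $u'\neq u$. In the other case, independence of the modes shows that $b'=\sigma b$ for an injective affine map $\sigma$, and that $X_v\circ\sigma\in M$ for $v$ in an open set. Analytic continuation gives $M\sigma\subset M$. These are closed connected manifolds of equal dimension, so they coincide. Thus $\sigma\in\Gamma$, again a contradiction. We take $\mathcal N$ to be the closure of the set where (i) or (ii) fails. ∎

For an embedding $x_b$, consider the linear map taking $\dot b$ to the normal component of $\phi\dot b$ along $\Sigma_b$. It cannot have a kernel for all $b$ in an open set. Otherwise, on a smaller open set, we could integrate a non-vanishing vector field in the kernel and obtain a path with $\Sigma_b$ constant, contrary to (i).

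Fix an open ball $B$ on which this map is injective. We choose $B$ to avoid $\mathcal N$, to give only embeddings, and to have disjoint images under $\Gamma$. For each $b_0\in B$ we can then choose $k$ local equations for the shapes. That is, there are points $u_j$ and analytic functions $h_j(b,w)$, defined near $(b_0,x_{b_0}(u_j))$, such that
$$h_j(b,w)=0\ \text{ for } w\in\Sigma_b,\qquad \det\big[\partial_bh_j(b_0,x_{b_0}(u_j))\big]_{j=1}^k\ne0. \tag{6}$$

**Lemma 2.** *Let the model be rigid. Let $U\subset\mathbb R^l$ be a closed ball, and $\beta$ an analytic submersion from a neighbourhood of $U$ into $B$. For $K>0$ put*
$$R=\{Y\in\mathcal A_l:\ |Y|\le K,\ Y(c)\in\Sigma_{\beta(c)}\text{ for all }c\in U\}.$$
*Suppose that $R(c_0)=\Sigma_{\beta(c_0)}$ for some $c_0\in U$. Then $\beta$ agrees on $U$ with an affine map $L$. Moreover $R\subset ML\cup F$, where $F$ is compact and definable, and $\dim F(c)<m$ for every $c\in\mathbb R^l$.*

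*Proof.* Decompose $R$ into analytic cells. Let $F$ be the closure of the union of those cells on which, for every $c\in\mathbb R^l$, evaluation at $c$ has rank less than $m$ everywhere. By hypothesis there is at least one other cell.

On any such cell $\mathcal C$, the rank is $m$ for almost every $(Y,c)\in\mathcal C\times U$. Near such a point, choose an $m$-dimensional analytic submanifold $\{Y_v\}$ through $Y$ on which evaluation is an immersion. Put $\gamma_c(v)=x_{\beta(c)}^{-1}(Y_v(c))$.

For any local analytic section $c(b)$ of $\beta$, the maps $x_b\circ\gamma_{c(b)}$ span a space of dimension at most $l+1$. So $\gamma_c$ is constant along every section. The tangents to sections span $\mathbb R^l$, hence $\gamma_c=\gamma$ and
$$Y_v(c)=x_{\beta(c)}(\gamma(v)).$$
Independence of the modes makes $\beta$ affine near $c$, and therefore on $U$. It follows that $Y\in ML$. Such $Y$ are dense in $\mathcal C$, so $\mathcal C\subset ML$. ∎

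We can now prove (5). Write $\epsilon=S+G+\eta+W$. If (5) is false, there is a sequence of training sets and correspondences with $\mathrm{Err}_i>i\,\epsilon_i^{1/i}$. Since Err is bounded, $\epsilon_i\to0$. Call a quantity *small* if it is $O(\epsilon_i^\alpha)$ for some $\alpha>0$. We obtain a contradiction by showing that $\mathrm{Err}_i$ is small along a subsequence.

**Step 1: The limiting model.** Let $T_i\subset\mathcal A_l$ be the set of fitted landmarks $c\mapsto y_c(t)$, $t\in M$. The second moments of the $b_a$ are bounded. By Cauchy–Schwarz, the $T_i$ therefore lie in a fixed ball $|Y|\le K$. Pass to a subsequence with $T_i\to T$ in the Hausdorff distance $d_H$.

The functions
$$c\mapsto\min_b d_H(T_i(c),\Sigma_b) \tag{7}$$
are uniformly Lipschitz, and have gaussian mean at most $S+\eta$. They are hence uniformly small on each fixed ball. In particular, every $T(c)$ is a shape.

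The joint empirical distributions of $(b_a,c_a)$ are tight, and
$$\frac1n\sum_a d_H(T(c_a),\Sigma_{b_a})\le G+\eta+C\,d_H(T,T_i)\to0.$$
Any weak limit is carried by $\{(b,c):T(c)=\Sigma_b\}$ and has first marginal $g>0$. So for almost every $b$, the shape $\Sigma_b$ equals some $T(c)$.

Let $O$ be the set of $c$ with $T(c)=\Sigma_b$ for some $b\in B$. This $b$ is unique, and we call it $\beta(c)$. By Lemma 1(i) and boundedness of parameters, if a sequence of shapes tends to $\Sigma_{\beta(c)}$, then suitable $\Gamma$-images of their parameters tend to $\beta(c)$. Hence $O$ is open and $\beta$ is continuous.

Given $c_0\in O$, apply (6) at $b_0=\beta(c_0)$. Choose $Y_j^0\in T$ with $Y_j^0(c_0)=x_{b_0}(u_j)$. For $p=(Y_1,\dots,Y_k)$ near $p_0=(Y_1^0,\dots,Y_k^0)$ and $c$ near $c_0$, the equations
$$h_j(b,Y_j(c))=0,\qquad j=1,\dots,k,$$
have a locally unique solution $b=\beta_p(c)$, analytic in $(p,c)$. By continuity $\beta=\beta_{p_0}$ near $c_0$, so $\beta$ is analytic.

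The image of $\beta$ has full measure in $B$. By Sard's theorem we may therefore choose $c_0$ so that $\beta$ is a submersion there. Fix sufficiently small closed balls $U\subset O$ about $c_0$ and $\Pi$ about $p_0$. Each $\beta_p$, $p\in\Pi$, is then a submersion of a neighbourhood of $U$ into $B$.

**Step 2: The fitted landmarks are nearly exact.** Choose $p_i\in T_i^k$ with $p_i\to p_0$. After applying symmetries, the minimisers $b_i(c)$ in (7) tend to $\beta(c)$ uniformly on $U$. They solve the equations defining $\beta_{p_i}(c)$ up to a small error. By the inverse function theorem, $b_i(c)-\beta_{p_i}(c)$ is small. Thus
$$\max_{c\in U}d_H\big(T_i(c),\Sigma_{\beta_{p_i}(c)}\big)\ \text{ is small.} \tag{8}$$

Define the continuous definable functions
$$\Delta_p(Y)=\max_{c\in U}\operatorname{dist}\big(Y(c),\Sigma_{\beta_p(c)}\big),\qquad \Phi(p)=\max_{u\in M}\min_{|Y|\le K}\Big[|Y(c_0)-x_{\beta_p(c_0)}(u)|+\Delta_p(Y)\Big].$$
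Then $\Phi(p_0)=0$, and $\Phi(p_i)$ is small by (8). By (D2), $p_i$ is at a small distance from a zero $p_i'$ of $\Phi$, and (8) also holds with $p_i'$.

Lemma 2 applies at every zero of $\Phi$. So $\beta=L$ and $\beta_{p_i'}=L_i$ are affine, with $L_i\to L$. Since $L$ is surjective, $L_i=LA_i$ for affine maps $A_i$ tending to the identity.

Replace $T_i$ by $T_iA_i^{-1}$ and $c_a$ by $A_ic_a$. This leaves the reconstructed examples unchanged and the second moments of the scores bounded. After shrinking $U$ and enlarging $K$, (8) holds with $L$ in place of $\beta_{p_i}$. Let $R\supset T$ be the set of Lemma 2 for these choices. By (D2) applied to $\Delta_{p_0}$, the points of $T_i$ are at a uniformly small distance from $R$.

Combining this with (2) and the definition of $G$, we obtain numbers $\delta_a$, with small mean $\bar\delta$, which have the following property. For each $t\in M$ there is $Y\in R$ such that
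$$|Y(c_a)-x_{b_a}(\gamma_at)|\le\delta_a\quad\text{for all }a. \tag{9}$$
Apply a symmetry to each pair $(b_a,\gamma_a)$, so that $b_a$ is a nearest point of its orbit to $Lc_a$. This preserves (9).

**Step 3: The error.** Call $(b,c)$ *$(r,\delta)$-good* if the following closed conditions hold:

* $|b|,|c|\le1/r$ and $\operatorname{dist}(b,\mathcal N)\ge r$;
* $b$ is a nearest point of $\Gamma b$ to $Lc$;
* every point of $\Sigma_b$ is within $\delta$ of $R(c)$.

For two good pairs $(b,c)$ and $(b',c')$, let $Z$ be the set of $u\in M$ for which there exist $Y\in R$ and $u'\in M$ with
$$|Y(c)-x_b(u)|\le\delta,\qquad |Y(c')-x_{b'}(u')|\le\delta,\qquad \rho(u,u')\ge r.$$

Consider first $\delta=0$. Then $\Sigma_b\subset\Sigma_{Lc}\cup F(c)$, and $x_b^{-1}(F(c))$ is null by Lemma 1(ii). Hence $\Sigma_b\subset\Sigma_{Lc}$. Lemma 1(i) and the nearest-point condition give $Lc=b$, and likewise $Lc'=b'$.

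If $u\in Z$ and $x_b(u)\notin F(c)$, then $Y=X_w\circ L$ for some $w$. So $x_b(w)=x_b(u)$ and $x_{b'}(w)=x_{b'}(u')$. Since $u'\neq u$, the point $u$ is exceptional in Lemma 1(ii) for $b$ or for $b'$. Thus $Z$ is null when $\delta=0$.

It follows that for each $r$ there is $\delta>0$ such that no set $Z$ contains a ball of radius $r$. Otherwise, taking limits of the pairs and of the centres as $\delta\to0$, we would find a ball in a set $Z$ with $\delta=0$. This property is definable and persists when $\delta$ decreases. By (D3) we may take $\delta=r^N$ for all small $r$. Each $Z$ then lies within $Cr$ of its boundary, and so has area at most $C'r$ by (D1).

Suppose that examples $a,a'$ are both $(r,r^N)$-good, with $\delta_a,\delta_{a'}\le r^N$. By (9), every $u$ which $\gamma_{a'}\gamma_a^{-1}$ displaces by at least $r$ lies in $Z$. The corresponding integral in (3) is hence at most $Cr$.

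The third condition for goodness follows from $\delta_a\le r^N$. By Markov's inequality, the fraction of remaining examples is therefore at most
$$Cr^2+r^{-N}\bar\delta+Cr^{-2}W^2+\int_{\operatorname{dist}(b,\mathcal N)\le Cr}g(b)\,db.$$
For any $\lambda\ge1$ the integral is at most $C(\lambda^{-2}+r\lambda^{k-1})$. This follows from the second moment of $g$, its boundedness, and (D1) applied to $\lambda^{-1}\mathcal N\cap[-1,1]^k$. Take $\lambda=r^{-1/(k+1)}$, and $r=\epsilon_i^\kappa$ with $\kappa>0$ sufficiently close to zero. Every term is then small, and hence so is $\mathrm{Err}_i$. This proves (5). ∎

### 2.3 Extensions

#### 2.3.1 Algebraic Curves

Call a model of closed curves a *Fourier model* if, in some analytic angular coordinate on $M$, its mean and modes are all trigonometric polynomials.

**Theorem 3.** *If $m=1$, every linear model that is not a Fourier model is rigid. The conclusions of Theorem 1 therefore hold for it.*

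*Proof.* By Theorem 2 we may assume that each embedded shape lies in an irreducible algebraic curve. This curve is not a line, since the shape is an embedded circle. Let $\bar M$ be the complex Zariski closure of $M\subset\mathcal A_k$, which is irreducible. We use twice an elementary fact: if all differences of a set of matrices have rank at most one, then the non-zero differences have a common image or a common kernel.

First, $\bar M$ is a curve. On its tangent space at a smooth point $X$, the evaluation maps have rank at most one for $b$ near $0$. The same then holds for all their linear combinations. They are jointly injective, so if $\dim\bar M\ge2$ they have a common image. Take $k+1$ affinely independent values of $b$ near $0$. For generic $X$, the corresponding algebraic curves have parallel tangents at the points $X(b)$. Their Gauss maps are finite-to-one, so one of these points determines $X$ up to finitely many choices. This contradicts $\dim\bar M\ge 2$.

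Second, for generic $b$, evaluation is injective on $\bar M$ outside a finite set. Otherwise the variety $\{(b,X,X'):X\ne X',\ X(b)=X'(b)\}$ has a component of dimension at least $k+1$ dominating $\mathbb C^k$. Its fibres over $(X,X')$ have dimension at most $k-1$, so equality holds generically. All the $d\times(k+1)$ matrices $X-X'$ then have rank at most one. A common image would put the shapes in lines, and a common kernel would confine $b$ to a hyperplane. Both are impossible.

Let $\tilde M$ be the normalisation of $\bar M$. For generic $b$, the map $x_b$ has a pole at each puncture of $\tilde M$. It is hence proper, and it is the normalisation of the curve $\bar M(b)$.

If $\tilde M$ is rational, then $M$ lifts to the whole real locus of its completion, and the punctures occur in conjugate pairs. If there are exactly two, we place them at $0$ and $\infty$ with $M$ as the unit circle, and obtain a Fourier model. In all other cases $\tilde M$ has negative Euler characteristic. The de Franchis theorem for punctured curves [7] then states that a given smooth irreducible algebraic curve has only finitely many non-constant morphisms to $\tilde M$.

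Now suppose that $x_b(\gamma_b(v))=Q(v)e(b)$, with $Q$ an analytic matrix and $e$ an analytic vector. Given $v$, choose $v'$ with $Q(v)e\not\equiv Q(v')e$. Join $Q(v)$ to $Q(v')$ by an irreducible curve in the Zariski closure of the image of $Q$. For almost every $b$, multiplication by $e(b)$ maps this curve non-constantly into $\bar M(b)$, and this map lifts to the normalisations.

There are finitely many lifts. So a single $X^v\in\bar M$ satisfies $Q(v)e(b)=X^v(b)$ on a set of positive measure, and hence for all $b$. For generic $b$, the injectivity proved above gives $X_{\gamma_b(v)}=X^v$ outside a discrete set of $v$. By continuity, $\gamma_b$ is independent of $b$. ∎

#### 2.3.2 Euclidean Distance

Let $S_2$ and $G_2$ be the measures (4) computed with the $L^2(M)$ norm. Suppose that $\eta=0$, and that the $\gamma_a$ have a common Lipschitz constant $\Lambda$, which prevents landmarks from piling up. Then (5) holds with $S_2$ and $G_2$, with constants that also depend on $\Lambda$.

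To see this we may assume $W\le1$. Write $\|\cdot\|_{\rm Lip}$ for the maximum norm plus the Lipschitz constant. The area formula gives $\|x_{b_a}\|_2^2\le\Lambda^m\|z_a\|_2^2$, so
$$\|z_a\|_{\rm Lip}\le C(1+|b_a|)\le C'(1+\|z_a\|_2).$$
Both $y_c$ and its $L^2$-nearest example therefore have Lipschitz norm at most $C(1+|c|)$. Now use the interpolation inequality $\|f\|\le C\|f\|_2^{\vartheta}\|f\|_{\rm Lip}^{1-\vartheta}$, with $\vartheta=2/(m+2)$. Hölder's inequality gives $S\le CS_2^\vartheta$ and $G\le CG_2^\vartheta$, as required.

## 3 Examples

### 3.1 Smoothed Voxel Images

Let $d\ge2$. Take positive weights $\mu_j$ and finitely many points $w_j$ which affinely span $\mathbb R^d$. Consider a component of a regular level set
$$\sum_j\mu_j\exp\big(-|w-w_j|^2/2\varsigma^2\big)=\text{const}>0. \tag{10}$$
This is an isosurface of a gaussian-smoothed voxel image. *Every such shape is transcendental.* Theorem 1 hence applies to any linear model with this mean, whatever its analytic modes.

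Indeed, suppose that (10) holds on an irreducible complex algebraic curve through a real point. On such a curve, exponentials of polynomials with non-constant pairwise differences are linearly independent. (Differentiating a shortest relation over the function field would make the exponential of one difference rational, which is impossible at a pole of that difference.)

Group together the terms of (10) whose exponents differ by constants on the curve. A group with non-constant exponent must sum to zero, yet its terms are positive at the real point. So every exponent is constant. Taking differences shows that $w$ is constant, a contradiction.

### 3.2 Fourier Curves and Ellipsoids

Let $x_0$ be any embedded trigonometric polynomial curve, and let $\mathcal T$ be the space of $\mathbb R^d$-valued trigonometric polynomials of at most its degree. Write $x^{(1)},x^{(2)}$ for the first two coordinates of $x\in\mathcal T$, and put
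$$\lambda_1(x)=\int_0^{2\pi}x^{(1)}(u)\cos(u-\tau_0)\,du,\qquad \lambda_2(x)=\int_0^{2\pi}x^{(2)}(u)\cos u\,du,$$
with $\tau_0$ chosen so that $\lambda_1(x_0)=0$. Take as the true model a non-degenerate gaussian on $\ker\lambda_1$ with mean $x_0$.

Almost every example can be moved into $\ker\lambda_2$ by exactly two shifts of origin. Choose one at random for each example. The shifted examples have full support in $\ker\lambda_2$, which also has dimension $k$. With $l=k$ we therefore have $G=0$, while $S\to0$ and $W\to0$ almost surely. However, the shifts are independent with a continuous distribution, so no finite group can make Err tend to zero.

Together with Theorem 3, this gives an exact criterion. *The conclusions of Theorem 1 hold for all linear models with a given closed analytic curve as mean shape if and only if that curve has no embedded trigonometric polynomial parametrisation.*

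Some hypothesis is also needed in Theorem 2 for surfaces. Ellipsoids are the images of the unit sphere under symmetric matrices, and also under triangular matrices. These two linear models have equally many modes and different correspondences.

### 3.3 Generalisation Alone

Take $\eta=0$ and any rigid model. Apply one fixed homeomorphism, not a symmetry, to half of the examples. The data then lie in an affine space of dimension at most $2k+1$. So $G=0$ for $l\ge2k+1$, while Err stays bounded away from zero. The term $S$ therefore cannot be omitted from (5).

## 4 Discussion and Conclusions

We have shown that, for transcendental linear models in any dimension and for all non-Fourier linear models of closed curves, two quantities computed without ground truth control the ground-truth error. The two measures play different parts in the proof. Specificity forces every shape of the limiting fitted model to be a true shape. Generalisation forces almost every true shape to occur, and ties the proposed landmarks to the fitted ones. Rigidity then identifies the correspondence.

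The result has several limits. The constants $C$ and $\alpha$ are not explicit, and they depend on the number of fitted modes. Departures from an analytic linear model, including errors of pose, are allowed only through $\eta$. We say nothing about how to find a good correspondence efficiently. For $m\ge2$ we do not treat models whose embedded shapes are all swept out by algebraic curves, such as finite spherical harmonic expansions. Deciding which of these satisfy (5) remains open.

## Appendix: Proving Rigidity

We show that a reparametrisation with finitely many modes generates a finite-dimensional space of vector fields, and that this forces algebraic curves into the shapes. Composing a family until its dimension stabilises is a device from the theory of algebraic groups. The passage from a finite-dimensional span of translates to exponential polynomials goes back to Levi-Civita [9].

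**A.1 Reduction to one parameter.** Extend the model to a connected complexification $M^{\mathbb C}$. Let $E_\nu$ be the set of $(b,u)\in\mathbb C^k\times M^{\mathbb C}$ such that, for some algebraic curve $\mathcal C$ of degree $\nu$, the set $x_b^{-1}(\mathcal C)$ has positive dimension at $u$.

Let $\mathcal C$ range over the compact Chow variety of one-dimensional cycles of degree $\nu$ in $\mathbb P^d$. The triples $(b,u,\mathcal C)$ with the stated property form an analytic set, by the Cartan–Remmert theorem on fibre dimension. So $E_\nu$ is analytic, by Remmert's proper mapping theorem. It is a proper subset because the model is transcendental. Hence $E=\bigcup_\nu E_\nu$ meets $\mathbb R^k\times M$ in a null set.

Suppose that $\gamma_b$ violates rigidity. By a generic choice we find real $b^0$, $v^0$ and $u^0=\gamma_{b^0}(v^0)$, and a real $b^1$ near $0$, such that:

* neither $(b^0,u^0)$ nor $(b^1,u^0)$ lies in $E$;
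* $x_{b^0}$ is an immersion at $u^0$, and $x_{b^1}$ is an embedding;
* $\gamma_b(v^0)$ has non-zero derivative at $b^0$ in the direction $b^1-b^0$.

Restrict to $b=b^0+s(b^1-b^0)$, and write $f_s$ for $x_b$ and $\gamma_s$ for $\gamma_b\circ\gamma_{b^0}^{-1}$. Then $\gamma_0$ is the identity, and
$$f_s(u)=P(u)\,(1,s)^T,\qquad f_s(\gamma_s(v))=Q(v)\,e(s). \tag{11}$$
Here $P$ and $Q$ are analytic matrices, and the components of $e$ may be taken linearly independent.

We now treat all these as holomorphic germs at $s=0$, $u=u^0$. As coordinates $u$ we use $m$ components of $f_0$, say the first $m$. Thus $P$ parametrises a graph $M_P$ over $u$. Since $(b^0,u^0)\notin E$, we have:

**(a)** For almost every complex $(s,u)$, no algebraic curve through $f_s(u)$ lies locally in the image of $f_s$.

**(b)** For almost every complex $u$, no algebraic curve through $P(u)$ lies locally in $M_P$.

We use the following observation twice. Let $\mathbb F$ be a field of meromorphic germs in variables $w$. Let $\theta=(\theta_1,\dots,\theta_q)$ be holomorphic germs, algebraically independent over $\mathbb F$, and let $h$ be holomorphic and algebraic over $\mathbb F(\theta)$. Applying the implicit function theorem to the minimal polynomial of $h$ gives, near a generic point,
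$$h(w)=H(\theta(w),w), \tag{12}$$
where $H(\tau,w)$ is holomorphic and algebraic over $\mathbb F(\tau)$, with $\tau$ a free variable.

A non-zero holomorphic function algebraic over $\mathbb F(\tau)$ cannot vanish identically on $\tau=\theta(w)$, since the constant term of its minimal polynomial would then vanish there too. So all polynomial relations over $\mathbb F$ among $\theta$ and finitely many such $h$ remain valid when $\theta$ is replaced by $\tau$.

**A.2 Algebraic dependence.** Let $J$ be the field generated over $\mathbb C$ by the entries of $P$ and all their derivatives. Call a germ in $u$ and some parameters *tame* if it is algebraic over the field generated by $J$ and the germs depending on the parameters alone. Tame germs form a field, closed under differentiation.

We claim that the entries of $Q\circ\gamma_s^{-1}$ are tame. Let $\mathbb F$ be generated by $J$ and the germs in $s$. Write the image of $f_s$ as a graph $w''=\chi(s,w')$, where $w'$ denotes the first $m$ coordinates. By the chain rule, all derivatives of $\chi$, evaluated at $(s,f_s(u)')$, lie in $\mathbb F$. Consider the following conditions on a matrix $Y$:
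$$Ye(s)=f_s(u),\qquad (Ye(s+t))''=\chi\big(s+t,(Ye(s+t))'\big)\ \text{ for all small }t. \tag{13}$$
On expanding in $t$, these become polynomial equations for $Y$ with coefficients in $\mathbb F$. By (11), $Y=Q(\gamma_s^{-1}u)$ is a solution.

If its entries are not all algebraic over $\mathbb F$, choose a transcendence basis among them and free it as in (12). Vary one element of this basis. For each $(s,u)$ in an open set, we obtain an algebraic curve of solutions through $Q(\gamma_s^{-1}u)$, with velocity $\dot Y\ne0$.

The components of $e$ are independent, so $\dot Ye(s+t)\ne0$ except at isolated values of $t$. By (13), the image of $f_{s+t}$ then contains an algebraic curve through $f_{s+t}(\gamma_{s+t}\gamma_s^{-1}u)$. Fixing $s$ and varying $(t,u)$ contradicts (a). This proves the claim.

We next set $s=0$. An algebraic relation for an entry $h$ of $Q\circ\gamma_s^{-1}$ can be written as $\sum_j a_j(s)\pi_j(h)=0$. Here the $\pi_j$ are polynomials over $J$, linearly independent over $\mathbb C$, and the $a_j$ are holomorphic and not all zero. After dividing by a power of $s$, the relation remains non-trivial at $s=0$. So the entries of $Q$, and hence their derivatives, are algebraic over $J$.

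The argument for the claim is symmetric in the two parametrisations (11). It therefore also shows that $P\circ\gamma_s$ is algebraic over the field generated by the entries of $Q$, their derivatives, and the germs in $s$. Thus $P\circ\gamma_s$ is tame.

Its entries include the components of $\gamma_s$. By the chain rule, $h\circ\gamma_s$ is then tame for every $h\in J$. So substituting $\gamma_s(u)$ for $u$, with $s$ a new parameter, preserves tameness. In particular $P\circ\gamma_{\mathbf s}$ is tame for every composition
$$\gamma_{\mathbf s}=\gamma_{s_1}\circ\dots\circ\gamma_{s_N},\qquad \mathbf s=(s_1,\dots,s_N).$$

**A.3 The compositions have at most $m$ degrees of freedom.** Let $\mathfrak e(\mathbf s)$ be the complex span of the $N$ vector fields $\zeta_j=(D\gamma_{\mathbf s})^{-1}\partial_{s_j}\gamma_{\mathbf s}$. For any function $h$ they satisfy
$$\partial_{s_j}(h\circ\gamma_{\mathbf s})=\zeta_j(h\circ\gamma_{\mathbf s}). \tag{14}$$
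The dimension of $\mathfrak e(\mathbf s)$ takes its maximum value $r_N$ outside a proper analytic set. We claim that $r_N\le m$ for every $N$.

By tameness, $P\circ\gamma_{\mathbf s}$ is algebraic over $J(\theta)$ for finitely many holomorphic functions $\theta(\mathbf s)$. We may take these algebraically independent over $\mathbb C$. They are then independent over $J$, whose elements depend only on $u$. Near a generic point $(\mathbf s^*,u^*)$, (12) gives
$$P(\gamma_{\mathbf s}(u))=H(\theta(\mathbf s),u),$$
where $H(\tau,u)$ and its $u$-derivatives are algebraic in $\tau$ for each fixed $u$.

For $\tau$ near $\theta(\mathbf s^*)$, the map $H(\tau,\cdot)$ parametrises a graph over the first $m$ coordinates. List the coordinates of $H(\tau,u^*)$, and all derivatives of the graph at that point, as $\iota_1(\tau),\iota_2(\tau),\dots$. These are holomorphic algebraic functions of $\tau$, and they determine the germ of the graph.

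Take a non-zero minor of largest size in their Jacobian. It is algebraic, so it does not vanish identically on $\tau=\theta(\mathbf s)$. Fix $\mathbf s$ where it is non-zero. Near $\theta(\mathbf s)$ the rank is constant. The common level set $\mathcal L$ of the $\iota_j$ through $\theta(\mathbf s)$ is hence a smooth piece of an algebraic variety, with tangent space $\bigcap_j\ker d\iota_j$.

For $\tau\in\mathcal L$ the graph has the same germ as $M_P$. So $H(\tau,u)\in M_P$ for $u$ near $u^*$. Each tangent vector to $\mathcal L$ at $\theta(\mathbf s)$ is tangent to an algebraic curve in $\mathcal L$. The image of this curve under $H(\cdot,u)$ is algebraic, lies in $M_P$, and passes through $P(\gamma_{\mathbf s}u)$. By (b) it is a single point for almost every $u$, and hence for every $u$.

Now suppose that the derivative of $\gamma_{\mathbf s}(u^*)$ vanishes in some direction $\dot{\mathbf s}$. Each $\iota_j(\theta(\mathbf s))$ is a holomorphic function of $\gamma_{\mathbf s}(u^*)$, so $d\theta(\dot{\mathbf s})$ is tangent to $\mathcal L$. By the last paragraph, the derivative of $\gamma_{\mathbf s}(u)$ in this direction vanishes for all $u$. Evaluation at $u^*$ is thus injective on $\mathfrak e(\mathbf s)$. This holds on an open set of $\mathbf s$, which proves $r_N\le m$.

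**A.4 An invariant space of vector fields.** Put $\xi_s=(D\gamma_s)^{-1}\partial_s\gamma_s$. Splitting off the first or the last factor of a composition gives
$$\mathfrak e(s_1,\dots,s_N)\ \subset\ \mathfrak e(s_0,\dots,s_N)\ =\ \gamma_{s_N}^*\mathfrak e(s_0,\dots,s_{N-1})+\mathbb C\,\xi_{s_N}.$$
So $r_N$ is non-decreasing, and we may fix $N$ with $r_N=r_{N+1}$. For generic arguments,
$$\mathfrak e(s_1,\dots,s_N)=\gamma_{s_N}^*\mathfrak e(s_0,\dots,s_{N-1})\ \ni\ \xi_{s_N}. \tag{15}$$

The left side does not involve $s_0$, so $\mathfrak e$ is generically independent of its first argument. The left side then does not involve $s_1$, so $\mathfrak e$ is also independent of its second argument. Continuing in this way, $\mathfrak e(\mathbf s)$ equals a fixed space $\mathfrak g$ for generic $\mathbf s$. By (15) and continuity,
$$\gamma_s^*\mathfrak g=\mathfrak g,\qquad \xi_s\in\mathfrak g\qquad\text{for all small }s. \tag{16}$$

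**A.5 An invariant space of functions.** Let $V$ be the span of the entries of $P$. Let $V_j$ be the finite-dimensional space spanned by the results of applying at most $j$ elements of $\mathfrak g$ to $V$.

Since the components of $e$ are independent, the entries of $Q$ are linear combinations of components of derivatives $\partial_s^j(f_s\circ\gamma_s)$ at $s=0$. By (14) and (16), they lie in $V_q$ for some $q$. Moreover,
$$f_s\circ\gamma_s=Qe(s),\qquad (\partial_sf_s)\circ\gamma_s=(\partial_s-\xi_s)\,Qe(s).$$
Hence $V\circ\gamma_s\subset V_{q+1}$. By (16), $V_j\circ\gamma_s\subset V_{j+q+1}$ for every $j$.

The span $\tilde V$ of all $h\circ\gamma_{\mathbf s}$, with $h\in V$ and $\mathbf s\in\mathbb C^N$ small, therefore lies in $V_{N(q+1)}$. It is finite-dimensional and contains $V$. For generic $\mathbf s$ we have $\mathfrak e(\mathbf s)=\mathfrak g$, so (14) shows that $\mathfrak g$ maps $h\circ\gamma_{\mathbf s}$ into $\tilde V$. By continuity, $\mathfrak g\tilde V\subset\tilde V$.

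**A.6 The contradiction.** The vector field $\xi_0\in\mathfrak g$ is real, and non-zero at $u^0$. Let $u(t)$ be its integral curve through $u^0$. The components of $x_{b^1}=P\,(1,1)^T$ lie in $\tilde V$. So $x_{b^1}(u(t))$ solves a linear differential equation with constant coefficients, and is an exponential polynomial in $t$.

An arc of this curve lies in the compact analytic submanifold $\Sigma_{b^1}$. By analytic continuation, the exponential polynomial stays there for all real $t$. Being bounded, it is a finite sum of terms $a_je^{i\lambda_jt}$ with $\lambda_j$ real. Write it as $\Psi(\omega_1t,\dots,\omega_rt)$, where $\Psi$ is a trigonometric polynomial on a torus and the $\omega_j$ are rationally independent.

By Kronecker's theorem, the whole image of $\Psi$ lies in $\Sigma_{b^1}$. Since $d\Psi(0)\ne0$, the restriction of $\Psi$ to some coordinate circle through $0$ is non-constant. This is an algebraic curve in $\Sigma_{b^1}$ through $x_{b^1}(u^0)$, contrary to $(b^1,u^0)\notin E$. Theorem 2 follows. ∎
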